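# THE FAILURE OF VANISHING TOLERANCES AND STEP LENGTHS IN THE DEMYANOV–GAMIDOV–SIVELINA ALGORITHM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Demyanov, Gamidov and Sivelina [1] minimize smooth compositions of max-type functions by searching along a bundle of directions. Two tolerances, ε and μ, decide which pieces count as active. For fixed positive tolerances and a bounded level set, every limit point is ε-inf-stationary. Remarks 2 and 4 of [1] propose two improvements: reaching an inf-stationary point by reducing ε with standard techniques, and replacing the line search by step lengths which tend to zero and have divergent sum. We show that both fail, already for sums of a convex-type and a concave-type term in two or three variables.

- For a piecewise affine function on the plane, with exact line searches, every choice of tolerances that respects the stopping test of [1] fails from an open set of starting points. The failure persists under small linear perturbations (Theorem 1).
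- For one piecewise quadratic function, it does not help to shorten the steps, or to drop the stopping test while keeping ε nonincreasing (Theorem 2).
- Without the stopping test, we characterize the prescribed tolerance sequences for which every *convergent* run has an inf-stationary limit. None with $\varepsilon_k\to0$ or $\mu_k\to0$ qualifies (Theorem 3). No prescribed sequence at all makes *every limit point* inf-stationary (Theorem 4). These counterexamples have $C^\infty$ data depending on the sequence.
- The step rule of Remark 4 fails for every permitted sequence, with $C^\infty$ data. One problem with polynomial data defeats all nonincreasing sequences below a given bound (Theorem 5).

Jamming with zero tolerances is classical: see [2–4] for ε = 0, [5] for the analogue of μ = 0, and the discussion in [6]. For max-type functions it is cured by reducing a positive ε gradually [2]. Our examples survive this cure, and in Theorems 1 and 2 the tolerances may be chosen with complete knowledge of the function. The first example builds on the polyhedral zigzag in [4], and Theorem 4 borrows Powell's cycle on a cube [7]. The underlying fact that nearly stationary points can approach a nonstationary one is studied in [8].

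Our results concern the directions used in [1]. Other methods do reach inf-stationary points [5,6,9]. The recent analysis [10] of a related method with vanishing tolerances assumes that pieces active at a limit point are detected along the way. This is the property that fails in Theorem 3.

## 2. THE UNCONSTRAINED CASE

Let

$$f(x)=F(x,y_1(x),\dots,y_m(x)),\qquad y_i(x)=\max_{j\in 1:N_i}\phi_{ij}(x),\qquad x\in E_n, \tag{1}$$

where $F$ and $\phi_{ij}$ are continuously differentiable. Write $F_x$ and $F_i$ for the derivatives of $F$ in $x$ and $y_i$ at $(x,y_1(x),\dots,y_m(x))$. Following [1], put

$$R_{i\varepsilon}(x)=\{j\mid y_i(x)-\phi_{ij}(x)\le\varepsilon\},$$

$$\underline\partial_\varepsilon f(x)=\mathrm{co}\Big\{F_x+\sum_{F_i>0}F_i\,\phi'_{ij_i}(x)\ \Big|\ j_i\in R_{i\varepsilon}(x)\Big\},$$

$$B_\mu(x)=\Big\{\sum_{F_i<0}F_i\,\phi'_{ij_i}(x)\ \Big|\ j_i\in R_{i\mu}(x)\Big\}.$$

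We call $y_i(x)-\phi_{ij}(x)$ the *gap* of the piece $\phi_{ij}$, and call the piece *ε-active* if its gap is at most ε. A point is *ε-inf-stationary* if

$$-B_0(x)\subset\underline\partial_\varepsilon f(x). \tag{2}$$

It is *inf-stationary* if (2) holds with ε = 0. This is equivalent to $f'(x;g)\ge0$ for all $g$, since

$$f'(x;g)=\max_{v\in\underline\partial_0f(x)}(v,g)+\min_{w\in B_0(x)}(w,g).$$

Let $z_\varepsilon(x,w)$ be the point of $w+\underline\partial_\varepsilon f(x)$ nearest to the origin. For $\varepsilon,\mu\ge0$, an *(ε,μ)-step* leads from $x$ to a point

$$x^+=x-\alpha z_\varepsilon(x,w),\qquad w\in B_\mu(x),\quad\alpha\ge0,$$

which minimizes $f$ on the segment $[x,x^+]$. The step is *exact* if $x^+$ minimizes $f$ on the whole ray. It is *full* if $x^+$ minimizes $f$ on the union of the rays for all $w\in B_\mu(x)$. The algorithm of [1] makes full steps with fixed tolerances and stops when (2) holds.

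Points of $E_2$ are written $x=(s,u)$. Our first example is

$$f(x)=(q,x)+y_1(x)+10y_2(x)-5y_3(x), \tag{3}$$

$$y_1=\max\{5u,-5u\},\qquad y_2=\max\{s,4u,-4u,-s-1\},\qquad y_3=\max\{0,-s\},$$

where $-2<q_1<0$ and $|q_2|<1$. Let $K=\{x\mid 4|u|\le s<6|u|\}$.

**Theorem 1.** *The function (3) has bounded level sets, and its only inf-stationary point is its minimum point $(-1,0)$. Let $x_0\in K$. Suppose that, for every $k$, the point $x_k$ is not $\varepsilon_k$-inf-stationary and $x_{k+1}$ is obtained by an exact $(\varepsilon_k,\mu_k)$-step. Then $x_k\in K$ for all $k$, and $x_k\to0$.*

*Proof.* Reducing $|u|$ lowers $f$ at a rate of at least 4. The function $f(s,0)$ has slopes $q_1-5$, $q_1+5$ and $q_1+10$, with breaks at $-1$ and $0$. This proves the first assertion.

Let $x\in K$, so that $B_0(x)=\{0\}$ and $B_\mu(x)\subset\{0,(5,0)\}$. By symmetry assume $u>0$. If $\varepsilon\ge s+4u$, then $\underline\partial_\varepsilon f(x)$ contains the triangle with vertices

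$$q+(10,5),\qquad q+(0,45),\qquad q+(0,-35).$$

This triangle contains the origin, so (2) holds.

A step therefore requires $\varepsilon<s+4u$. As $s+4u<10u$, the only ε-active pieces of $y_1$ and $y_2$ are then $5u$, $s$ and possibly $4u$. Put $G=q+(10,5)+w$, so that

$$8<G_1<15,\qquad 4<G_2<6.$$

The set $w+\underline\partial_\varepsilon f(x)$ is either $\{G\}$ or the segment from $G$ to $G+(-10,40)$. Since $40G_2>10G_1$, in both cases $z_\varepsilon(x,w)=G$.

Put $\kappa=G_1/G_2\in(4/3,4)$. The ray $x-\alpha G$ crosses the axis $u=0$ at $s-\kappa u>0$. It stays in the cone $s\ge4|u|$ until it meets the line $s=-4u$, at a point $x^+$ with

$$0<s^+=\frac{s-\kappa u}{1+\kappa/4}<\frac34s .$$

Up to $x^+$ the slope of $f$ along the ray is at most $-8\cdot8+6\cdot6<0$. Beyond $x^+$ we use

$$f(x)\ge(q,x)+45|u|+5\min\{0,s\}.$$

Equality holds at $x^+$, and the right side has slope at least $44G_2-5G_1>0$. Thus the step ends at $x^+\in K$, and induction completes the proof. ∎

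This example relies on the stopping test, and its proof uses exact searches. We now construct a family of examples for which these can be relaxed.

Call $\sigma\in C^\infty(E_1)$ *admissible* if it is odd and unbounded, and $0<\sigma'(s)\le1/10$ for $s\ne0$. Put $\theta=\sigma^2$. For $s>0$,

$$\sigma(s)\le s/10,\qquad 0<\theta'(s)\le\sigma(s)/5\le s/50 .$$

With $c=u-s^2$ and $\psi=s+2u$, define

$$f_\sigma(x)=\max\{\phi_1,\dots,\phi_5\}-\max\{0,-\psi\}, \tag{4}$$

$$\phi_1=\theta(s)+c,\quad\phi_2=\theta(s)-c,\quad\phi_3=0,\quad\phi_4=-\psi-u,\quad\phi_5=-\psi-10^{-3}.$$

The first two pieces form a valley descending to the origin. To leave it the method must detect $\phi_4$, but $\phi_3$ permits progress along it only when ε is much too small for this.

Put $p=\theta(s)+|c|$. Directly from (4),

$$f_\sigma\ge-u\ \text{ everywhere};\qquad f_\sigma\ge p\ \text{ if }\psi\ge0;\qquad f_\sigma=p\ \text{ if }\psi\ge0,\ \psi+u\ge0. \tag{5}$$

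Also $f_\sigma\ge s^2+s+u$ if $\psi<0$. Hence all level sets are bounded. Introduce

$$T=\{x\mid s>0,\ |c|\le3\theta(s),\ p<\theta(1/10)\},\qquad r=s-4|c|,\qquad V=s+5|c|.$$

On $T$ we have

$$s<\tfrac1{10},\qquad 0.97s^2\le u\le1.03s^2,\qquad f_\sigma=p\le\frac{s^2}{25}\le\frac s{250},\qquad \frac s2\le r\le s. \tag{6}$$

*No point of the closure $\overline T$ is inf-stationary.* If $s>0$, the derivative in the direction $(-1,-2s)$ is $-\theta'(s)<0$. The only other point is the origin, where the derivative in the direction $(-4,1)$ is $-1$.

**Lemma 1.** *Let an (ε,μ)-step for $f_\sigma$ lead from $x\in T$ to $x^+$. Suppose that at least one of the inequalities*

$$s\le\min\{\varepsilon,\mu\},\qquad\varepsilon<1,\qquad s<1/30 \tag{7}$$

*is false. Then $x^+\in T$ and $\|x^+-x\|\le5(V(x)-V(x^+))$. Moreover, either $r(x^+)\ge r(x)$, or*

$$\varepsilon<2\theta(s)\quad\text{and}\quad r(x^+)\ge s-2\sigma(s). \tag{8}$$

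*Proof.* We first list the possible directions. The gaps of $\phi_1,\phi_2$ are $0$ and $2|c|$ in some order. Those of $\phi_3,\phi_4,\phi_5$ are

$$p,\qquad p+\psi+u,\qquad p+\psi+10^{-3}.$$

The vector $w$ is $0$ or $(1,2)$, and the latter requires $\mu\ge\psi>s$. Write $z=z_\varepsilon(x,w)$.

Let $w=0$. If $\varepsilon\ge p$, then $z=0$. Otherwise only $\phi_1$ and $\phi_2$ can be ε-active. If just one is, then $z=(\theta'-2s,1)$ or $z=(\theta'+2s,-1)$. If both are, then $2|c|\le\varepsilon<\theta+|c|$, and

$$|c|<\theta(s),\qquad\varepsilon<2\theta(s),\qquad z=\frac{\theta'(s)}{1+4s^2}\,(1,2s). \tag{9}$$

Let $w=(1,2)$. If $\phi_5$ is ε-active, then $z=0$. If $\phi_4$ is ε-active and $\phi_5$ is not, then $s<\varepsilon<1$ and $u<10^{-3}$. By (6) all of (7) then holds, which is excluded. In the remaining case $z\in w+\mathrm{co}\{\phi_1',\phi_2',0\}$, so $z_2\ge1$ and $|z_1|\le2$.

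There is nothing to prove if $z=0$. Otherwise $x^+$ lies on a ray $x(t)=(s(t),u(t))=x+tg$ of one of two kinds.

(a) *$g=(a,-1)$ with $|a|\le2$, or $g=(-b,1)$ with $0<b\le1$.*

We claim that $f_\sigma(x(t))>f_\sigma(x)$ for $t\ge s/8$. For $g=(a,-1)$, (5) and (6) give

$$f_\sigma(x(t))\ge t-u\ge0.022s>f_\sigma(x).$$

For $g=(-b,1)$, ψ stays positive on the ray. If $f_\sigma(x(t))\le f_\sigma(x)$, then (5) gives $|s(t)|<1/10$. Since also $|s(t)|\le8t$, we obtain

$$t<u(t)\le s(t)^2+f_\sigma(x)\le0.8t+0.032t,$$

which is impossible. This proves the claim.

For $0\le t\le s/8$ we have $3s/4\le s(t)\le5s/4$ and $u(t)\ge-s/8$. On this interval, therefore,

$$f_\sigma=p,\qquad|dc/dt|\ge1/2,\qquad|d\theta/dt|\le1/200 .$$

Thus $f_\sigma$ increases strictly wherever $|c|$ increases. Since $x^+=x(t)$ minimizes $f_\sigma$ on $[x,x^+]$, the quantity $|c|$ decreases throughout the step, by a total amount $\Delta\ge t/2$. The changes in $s$ and θ are at most $4\Delta$ and $\Delta/100$ in absolute value. Hence $x^+\in T$, $r$ does not decrease, and $V$ falls by at least Δ. Finally $\|x^+-x\|\le\sqrt5\,t\le5\Delta$.

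(b) *$g=(-1,-2s)$, and (9) holds.*

For $t\ge3s/5$, (5) gives $f_\sigma(x(t))\ge2st-u\ge0.17s^2>f_\sigma(x)$. For $t\le3s/5$ we have $s(t)\ge0.4s$ and $u(t)\ge-0.023s$, so

$$f_\sigma(x(t))=\theta(s-t)+|c-t^2|.$$

On $[\sigma(s),3s/5]$ the derivative is $2t-\theta'(s-t)>0$. The step therefore has $t\le\sigma(s)<1/100$. Consequently $\sigma(s^+)\ge0.9\sigma(s)$ and

$$|c^+|<2\theta(s)<3\theta(s^+),$$

so $x^+\in T$. Also $r(x^+)\ge s-\sigma(s)-8\theta(s)\ge s-2\sigma(s)$, which gives (8). Finally $V$ falls by at least $t-5t^2\ge0.95t$, while $\|x^+-x\|\le2t$. ∎

Let $T_0$ be the nonempty open set of interior points of $T$ at which $r>1/20$.

**Theorem 2.** *Take $\sigma(s)=s/10$, so that all pieces in (4) have degree at most two. Let $x_0\in T_0$, and obtain $x_{k+1}$ from $x_k$ by any $(\varepsilon_k,\mu_k)$-step. Assume one of the following:*

*(a) $x_{k+1}=x_k$ whenever $x_k$ is $\varepsilon_k$-inf-stationary;*

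*(b) $\varepsilon_k\le\max\{\varepsilon_j,\sqrt{\varepsilon_j}\}$ for all $j<k$, as holds if $\{\varepsilon_k\}$ is nonincreasing.*

*Then $\{x_k\}$ converges, and neither its terms nor its limit are inf-stationary.*

*Proof.* We show by induction that the conclusions of Lemma 1 hold at every step. In case (a), a nonzero step requires $\varepsilon_k<p(x_k)<s_k$, so (7) fails.

In case (b), if $r$ has never decreased before time $k$, then $s_k>1/20$ and (7) fails. Otherwise let $j<k$ be the last step at which $r$ decreased. By (8), $\varepsilon_j<s_j^2/50$, and so

$$\varepsilon_k\le\sqrt{\varepsilon_j}<s_j/7<0.8s_j\le r(x_{j+1})\le r(x_k)\le s_k .$$

Again (7) fails.

The sequence thus stays in $T$ and has length at most $5V(x_0)$. It converges to a point of $\overline T$. ∎

To treat nonmonotone sequences, we slow the motion by flattening the valley.

**Lemma 2.** *Let $\nu_k\ge0$ and $\nu_k\to0$. There is an admissible σ such that every finite or infinite positive sequence with*

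$$r_0\ge1/20,\qquad r_{k+1}\ge\max\{0.8r_k,\ r_k-2\sigma(2r_k)\} \tag{10}$$

*satisfies $r_k\ge\min\{1/30,2\nu_k\}$ for all $k$.*

*Proof.* Put $b_i=(2/3)^i/20$. Choose integers $0=K_0<K_1<\cdots$ such that $2\nu_k\le b_{i+1}$ whenever $i\ge1$ and $k\ge K_i$. Choose an admissible σ with

$$\sigma(2b_{i-1})\le b_i/(10K_i)\qquad(i\ge1). \tag{11}$$

For this, take even smooth functions $\zeta_j:E_1\to[0,1]$, $j\ge1$, vanishing exactly on $[-2^{-j},2^{-j}]$ and equal to 1 outside $[-1,1]$. Set $\sigma(0)=0$ and $\sigma'=\sum\kappa_j\zeta_j$. Each $\zeta_j$ affects only finitely many of the conditions (11), so sufficiently small $\kappa_j>0$ give both (11) and admissibility.

Fix $i\ge1$. If $r_k\ge b_{i-1}$, then $r_{k+1}\ge1.2b_i$. Otherwise $r_{k+1}\ge r_k-2\sigma(2b_{i-1})$. By induction,

$$r_k\ge1.2b_i-2k\sigma(2b_{i-1}).$$

For $K_{i-1}\le k\le K_i$ this gives $r_k\ge b_i\ge\min\{1/30,2\nu_k\}$. ∎

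A *schedule* is a sequence of nonnegative pairs $(\varepsilon_k,\mu_k)$ fixed in advance. A *run* consists of full $(\varepsilon_k,\mu_k)$-steps, made without the stopping test.

**Theorem 3.** *The following properties of a schedule are equivalent.*

*(a) For every function (1) with bounded level sets, every convergent run has an inf-stationary limit.*

*(b) For every $\delta>0$ there is an $\eta>0$ such that $\eta\le\varepsilon_k\le\delta$ and $\mu_k\ge\eta$ hold together for infinitely many $k$.*

*If (b) fails, then (a) fails in $E_2$, with $C^\infty$ data, from an open set of starting points.*

*Proof.* The implication (b) ⇒ (a) follows the idea of [1, Theorem 1]. Suppose that $x_k\to x^*$ and $x^*$ is not inf-stationary. Choose $w^*\in B_0(x^*)$ with $z^*=z_0(x^*,w^*)\ne0$. Then $f'(x^*;-z^*)\le-\|z^*\|^2$, so $f(x^*-\alpha z^*)<f(x^*)$ for some $\alpha>0$.

Take δ smaller than every positive gap at $x^*$, and consider the indices given by (b). For large such $k$,

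$$R_{i\varepsilon_k}(x_k)=R_{i0}(x^*)\subset R_{i\mu_k}(x_k)\qquad\text{for all }i.$$

Hence $\underline\partial_{\varepsilon_k}f(x_k)\to\underline\partial_0f(x^*)$ in the Hausdorff metric, and some $w_k\in B_{\mu_k}(x_k)$ tend to $w^*$. (Indices with $F_i=0$ at $x^*$ contribute terms tending to zero.) It follows that $z_k=z_{\varepsilon_k}(x_k,w_k)\to z^*$. Passing to the limit in $f(x_{k+1})\le f(x_k-\alpha z_k)$ gives $f(x^*)\le f(x^*-\alpha z^*)$, a contradiction.

Now let (b) fail for some δ. Multiplying all pieces in (4) by δ has the same effect on the steps as dividing the tolerances by δ, so we may assume $\delta=1$. Put $\nu_k=\min\{\varepsilon_k,\mu_k\}$ if $\varepsilon_k\le1$, and $\nu_k=0$ otherwise. Then $\nu_k\to0$. Take σ from Lemma 2 and start a run for $f_\sigma$ in $T_0$.

If Lemma 1 applies to all steps before time $k$, then by (6) and (8) the numbers $r(x_0),\dots,r(x_k)$ satisfy (10). Hence $s_k\ge\min\{1/30,2\nu_k\}$. Since $s_k>0$, this excludes (7), and Lemma 1 applies at time $k$ too. The run therefore has finite length and converges to a point of $\overline T$. ∎

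Schedules satisfying (b) exist: keep $\mu>0$ fixed and let $\varepsilon_k$ take each value $2^{-j}$ infinitely often. Even these cannot give the conclusion for all limit points.

**Theorem 4.** *For every schedule there is a function (1) with $n\le3$, $C^\infty$ data and bounded level sets, for which some run has a limit point that is not inf-stationary.*

*Proof.* By Theorem 3 we may assume $\liminf\varepsilon_k=0$. Choose an infinite set $S$ of positive integers, all congruent modulo 6, along which $\varepsilon_k\to0$ and $\varepsilon_k<1/20$. Choose a strictly decreasing sequence $\delta_k\to0$ with $\delta_0\le1/10$ and $\delta_k>\varepsilon_k$ for $k\in S$.

We first specify the run. Let $P_k$ pass cyclically through the cube vertices

$$(1,-1,1),\ (-1,-1,1),\ (-1,1,1),\ (-1,1,-1),\ (1,1,-1),\ (1,-1,-1),$$

with the phase chosen so that the second vertex occurs at the times in $S$. At those times replace it by $A=(1,1,1)$. Each move $P_k\to P_{k+1}$ changes one coordinate $i_k$, and $i_{k+1}\ne i_k$. The vertex $A$ is entered along the second coordinate and left along the first.

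Put $x_0=(1+\delta_0)P_0$. Obtain $x_{k+1}$ from $x_k$ by reversing the sign of coordinate $i_k$ and giving it absolute value $1+\delta_{k+1}$. Then $x_k-P_k\to0$, so $A$ is a limit point. Let $L_k$ be the line through $x_k$ and $x_{k+1}$, and let $d_k$ be the unit vector from $x_k$ towards $x_{k+1}$. No $L_k$ contains a cube vertex, and $(d_k,d_{k+1})=0$.

If $j\notin\{k,k+1\}$, one of the coordinates held fixed on $L_k$ differs in absolute value from that coordinate of $x_j$. Indeed, take $i_{k+1}$ if $j\ge k+2$, and $i_{k-1}$ if $j<k$. All these absolute values lie in the set $\{1+\delta_l\}$, whose points are isolated. We can therefore choose pairwise disjoint closed balls $Q_j$, with centres $x_j$ and radii $3\rho_j$, such that $Q_j$ contains no cube vertex and meets $L_k$ only for $k\in\{j-1,j\}$.

Next we construct a smooth function for which steepest descent follows these points. Let $Z$ be the compact set consisting of the cube vertices and the closed balls with centres $x_k$ and radii $\rho_k$. Take a $C^\infty$ function $\Phi\ge0$ that vanishes exactly on $Z$ and tends to infinity at infinity. Take smooth $\chi_k\ge0$, supported in $Q_k$ and equal to 1 within distance $2\rho_k$ of $x_k$. Set

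$$\phi=\Phi+\sum_k\gamma_k\chi_ke_k,\qquad e_k(x)=1-(d_k,x-x_k)+\|x-x_k\|^2>0 .$$

Choose the $\gamma_k>0$ successively. First require all derivatives of $\gamma_k\chi_ke_k$ of orders $0,\dots,k$ to be bounded by $2^{-k}$, so that $\phi\in C^\infty$. Also require $\gamma_{k+1}$ to be less than the minimum of $\Phi+\gamma_k\chi_ke_k$ on

$$\{x\in L_k\mid\|x-x_{k+1}\|\ge2\rho_{k+1}\}.$$

This minimum is positive by the choice of the balls. On the rest of $L_k$, orthogonality gives $\phi(x)\ge\gamma_{k+1}(1+\|x-x_{k+1}\|^2)$, while $\phi(x_{k+1})=\gamma_{k+1}$. Thus $x_{k+1}$ is the unique minimum point of φ on $L_k$. Furthermore $\phi'(x_k)=-\gamma_kd_k$, and $\phi'(A)=0$ because $\phi\ge0=\phi(A)$.

Finally we make $A$ nonstationary. Put $\xi=x-A$. Take a smooth $\chi\ge0$ equal to 1 for $\|\xi\|\le1/2$ and to 0 for $\|\xi\|\ge1$, and define

$$f=\phi+\max\{0,\chi\cdot(\xi_2-2\xi_1)\}-\max\{0,-\chi\xi_1\}.$$

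Its level sets are bounded, and $f'(A;(-1,-2,0))=-1$.

We have $f\ge\phi$ wherever $\chi=0$, $\xi_1\ge0$ or $\xi_2\ge0$. This covers every $L_k$, since one of its first two coordinates is fixed and exceeds 1 in absolute value.

If $k\notin S$, then χ vanishes near $x_k$. If $k\in S$, then at $x_k$ we have $\chi=1$ and $\xi_1\ge\xi_2=\delta_k>\varepsilon_k$, so the piece $\chi\cdot(\xi_2-2\xi_1)$ is not $\varepsilon_k$-active. In this case also $B_{\mu_k}(x_k)\subset\{0,(1,0,0)\}=\{0,-d_k\}$.

In both cases $f(x_k)=\phi(x_k)$, and every search direction is a positive multiple of $d_k$. Hence $\{x_k\}$ is the run from $x_0$. ∎

## 3. THE CONSTRAINED CASE

The preceding examples are also constrained problems, with a constraint that is never nearly active. We now turn to the step rule in Remark 4 of [1]. Let

$$\Omega=\{x\mid h(x)\le0\},\qquad f=\min_j\phi_j=-\max_j(-\phi_j),$$

with $h$ and $\phi_j$ smooth, and fix $\varepsilon,\mu,\tau>0$. Then $\underline\partial_\varepsilon f(x)=\{0\}$, and $B_\mu(x)$ consists of the gradients $\phi_j'(x)$ with $\phi_j(x)\le f(x)+\mu$.

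In the strip $-\tau\le h\le0$, the algorithm of [1] computes the point $z(x,w)$ nearest to the origin in

$$w+\mathrm{co}\big(\{0\}\cup(h'(x)-\overline\partial_\varepsilon f(x))\big). \tag{12}$$

We read $\overline\partial_\varepsilon f(x)$, which is not defined in [1], as $\mathrm{co}\,B_\varepsilon(x)$. We use only its inclusion in $\mathrm{co}\{\phi_j'(x)\}$. A point of the strip is *(ε,τ)-inf-stationary* if $z(x,w)=0$ for all $w\in B_0(x)$.

Under Remark 4, $x_{k+1}$ is a point with the least value of $f$ among

$$x_k-\lambda_kz(x_k,w),\qquad w\in B_\mu(x_k), \tag{13}$$

where

$$\lambda_k>0,\qquad\lambda_k\to0,\qquad\sum\lambda_k=\infty. \tag{14}$$

Say that this method *fails from* $x_0$ if, however ties are broken, the iterates stay in the strip, decrease $f$ strictly and converge, but neither they nor their limit are (ε,τ)-inf-stationary.

**Theorem 5.** *Fix $\varepsilon,\mu,\tau>0$.*

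*(a) For every $\Lambda>0$ there are a disc $\Omega\subset E_2$, a minimum $f$ of four polynomials of degree at most four, and a nonempty open set of starting points from which the method fails for every nonincreasing sequence (14) with $\lambda_0\le\Lambda$.*

*(b) For every sequence (14) there are such a disc and open set, and a minimum $f$ of three $C^\infty$ functions, for which the method fails with that sequence.*

*Proof.* Multiplying $h$ and all $\phi_j$ by $M>0$ amounts to dividing the tolerances by $M$ and multiplying the step lengths by $M$. We may therefore assume $\mu,\tau\ge1$ and $\lambda_k\le1/30$. The value of ε will play no part.

(a) Take

$$\phi_1=\frac{s^2u^2}2,\qquad\phi_2=\frac{s^2+u^2}2,\qquad\phi_3=\Big(1-\frac s2\Big)u^2,\qquad\phi_4=\frac{s-u}{16},$$

$$h=s^2+u^2+4s+2u-1,\qquad U=\{x\mid0<u\le s/2,\ s+u\le1/5\}.$$

The starting points are the interior points of $U$ with $s>1/10$.

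On $\overline U$ we have $-1\le h<0$, all four pieces are μ-active, and

$$\|\phi_j'\|\le1/5,\qquad((4,2),\phi_j')\ge\|\phi_j'\|. \tag{15}$$

For $j=3$ these follow from $\phi_3'=(-u^2/2,(2-s)u)$ and $u\le1/15$; the other cases are immediate. Since $h'=(4,2)+2x$ and $\|x\|\le1/5$, (15) gives $(h'-v,\phi_j')\ge0$ for all $v\in\mathrm{co}\{\phi_i'\}$. Hence, by (12),

$$z(x,\phi_j'(x))=\phi_j'(x)\qquad(x\in\overline U). \tag{16}$$

At the origin $\phi_4$ is active and has nonzero gradient, so the origin is not (ε,τ)-inf-stationary.

On the set $W=\{0<s\le1/4,\ 0<u\le3s/4\}$, which contains $U$, only $\phi_1$ is active, because

$$\phi_1<u^2/2\le\min\{\phi_2,\phi_3\},\qquad\phi_1\le s/128<\phi_4 .$$

Its gradient is nonzero there, so no point of $U$ is (ε,τ)-inf-stationary either.

Let $x\in U$ and $0<\lambda\le\min\{2s,1/30\}$. By (16) the trial points are

$$x^1=\big(s(1-\lambda u^2),\,u(1-\lambda s^2)\big),\qquad x^2=(1-\lambda)(s,u),$$

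$$x^3=\big(s+\lambda u^2/2,\,u(1-2\lambda+\lambda s)\big),\qquad x^4=(s-\lambda/16,\,u+\lambda/16).$$

All lie in $W$, and $x^2,x^3\in U$. They are therefore compared by the factors $\beta_j$ by which they multiply the product $su$. We have

$$\beta_2=(1-\lambda)^2<1-\lambda/25\le\beta_1,\qquad\beta_4>1 .$$

Thus $x^2$ or $x^3$ is chosen, and $f$ decreases strictly. Moreover,

$$\beta_3-\beta_2=\lambda\Big[s-\lambda+(1-2\lambda+\lambda s)\frac{u^2}{2s}\Big],$$

and the last term in the brackets lies in $(0,s/8]$. So $x^2$ must be chosen if $\lambda\le s$, and can be chosen only if $\lambda\le9s/8$.

If $x^2$ is chosen, then $s^+\ge\frac{29}{30}\cdot\frac89\lambda>\lambda/2$. If $x^3$ is chosen, then $s^+\ge s\ge\lambda/2$. Since $\{\lambda_k\}$ is nonincreasing, induction gives $x_k\in U$ and $\lambda_k\le2s_k$ for all $k$.

Both choices give $u_{k+1}\le(1-\lambda_k)u_k$, so $u_k\to0$. Both decrease $s+u$, so $s_k$ converges. If its limit were positive, then eventually $\lambda_k\le s_k$ and $s_{k+1}=(1-\lambda_k)s_k$, which forces $s_k\to0$ by (14). Hence $x_k\to0$.

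(b) Take σ from Lemma 2 with $\nu_k=\lambda_k$. Delete $\phi_3$ and replace $\phi_2$ by $u^2+\theta(s)$. Relations (15) and (16), and the assertions about $W$ and the origin, remain true.

If $x\in U$ and $0<\lambda\le\min\{2s,1/30\}$, the second trial point is now

$$x^2=\big(s-\lambda\theta'(s),\,(1-2\lambda)u\big)\in U.$$

It is chosen, since $\beta_2\le1-2\lambda<\min\{\beta_1,1\}$ and $\beta_4>1$. As long as this happens, the numbers $s_k$ satisfy (10). Lemma 2 then gives $s_k\ge\min\{1/30,2\lambda_k\}\ge\lambda_k$, so it happens at every step. Since $\theta'>0$ on $(0,\infty)$, (14) again yields $x_k\to0$. ∎

**Remark 1.** Two variables are needed in Theorem 1. On $E_1$, an exact step that lowers $f$ ends at a local minimum point.

**Remark 2.** Theorem 4 depends on the use of one prescribed ε per step. Fix $\mu,\bar\varepsilon>0$, omit the stopping test, and at each iteration take the best of the full (ε,μ)-steps with $0<\varepsilon\le\bar\varepsilon$. At most $\sum N_i$ different bundles occur. If the level set is bounded, every limit point is then inf-stationary. Indeed, $f(x_k)$ is monotone, so the first half of the proof of Theorem 3 applies to any convergent subsequence, with a fixed ε smaller than every positive gap at its limit.
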